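\documentclass[11pt]{article}

\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{\Large An Exchange Proof of the Bomber Problem's\\ Spend-It-All Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:} Consider the Bomber Problem with continuous ammunition~$x$ and continuous time~$t$, in which firing $y$ units at an enemy gives survival probability $1-(1-u)e^{-y}$, where $0\le u<1$. \citet{B11} determined the optimal allocation and the optimal survival probability for $x\le 2f_u(t)$, where $f_u$ is the boundary of the spend-it-all region. We give a short proof of this theorem that uses no differentiation. The formulas come from two steps of value iteration, and moving ammunition from one shot to another shows that further steps change nothing. One additional estimate extends both formulas to $x\le 3f_u(t)$, beyond which the formula for the survival probability fails.}

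\section{INTRODUCTION}

In the Bomber Problem of \citet{KB68}, an aircraft holding $x$ units of ammunition must survive for a time~$t$, during which it meets enemies at the points of a Poisson process of rate~1. If it spends $y$ units on an enemy, it survives that encounter with probability
\[
a(y)=1-ve^{-y},\qquad v=1-u,
\]
where $0\le u<1$ is fixed. We take both ammunition and time to be continuous. The largest attainable survival probability $P(x,t)$ is continuous and satisfies the dynamic programming equation \citep[Theorem~1.1]{BGRS10}. In terms of $V(x,t)=e^tP(x,t)$, this equation is $V=\mathcal{T}V$, where
\begin{equation}\label{T}
\mathcal{T}U(x,t)=1+\int_0^t\max_{0\le y\le x}a(y)U(x-y,s)\,ds.
\end{equation}
The optimal allocation $K(x,t)$ is the smallest $y\in[0,x]$ that maximizes $a(y)V(x-y,t)$. Much of the literature concerns monotonicity properties of $K$, which are reviewed by \citet{BGRS10}.

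Define
\begin{equation}\label{f}
b(t)=\int_0^te^{us}\,ds,\qquad f_u(t)=\log\bigl(1+1/b(t)\bigr),
\end{equation}
so that $f_u$ decreases strictly from $f_u(0)=\infty$ toward $0$. The spend-it-all conjecture of \citet{BGS10} asserts that $K(x,t)=x$ exactly when $x\le f_u(t)$. They proved that this condition is necessary, and that it is sufficient except possibly when $0<u<1/2$ and $t<u^{-1}\log(2v)$. \citet{B11} settled the conjecture by finding $K$ and $P$ for all $x\le 2f_u(t)$; this is Theorem~\ref{thm} below. Most of his proof goes into excluding allocations that hold back more than $f_u(t)$. For this he differentiates the proposed formula for $P$, which contains an integral with a variable endpoint, splits the resulting derivative into two parts, and determines the sign of each.

Here we exclude those allocations by an exchange. A bomber with $x\le2f_u(t)$ that holds back more than $f_u(t)$, to be used optimally in two further shots, fires less now than it will at the next enemy. It does better by moving the excess to the present shot. This argument makes no use of the explicit integral, and it treats both cases of the theorem, and all $0\le u<1$, together. The conjecture follows in Corollary~\ref{cor}. Proposition~\ref{prop}, which is not needed for either result, enlarges the region to $x\le 3f_u(t)$.

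Several ingredients come from earlier work. Iteration of $\mathcal{T}$ was used by \citet{BGRS10}, who attribute the idea to Weber. The maximizer (\ref{k}) was found by \citet[Lemma~2.1]{BGS10}. That paper also uses, in its inequality~(2.13), the standard fact that evening out shots raises the chance of surviving all of them. The sign condition in \citet[equation~(2.17)]{B11} can be read as an infinitesimal form of the same fact. We prove each of these ingredients in the form needed.

\section{Results}

\begin{theorem}[\citealp{B11}]\label{thm}
Let $0\le u<1$ and, for $x,t\ge0$, let
\[
R_1=\{(x,t): x\le f_u(t)\},\qquad R_2=\{(x,t): f_u(t)<x\le 2f_u(t)\}.
\]
On $R_1\cup R_2$ the optimal allocation is unique, and
\begin{align}
K(x,t)&=\begin{cases}
x,&(x,t)\in R_1,\\
(x+f_u(t))/2,&(x,t)\in R_2,
\end{cases}\label{K}\\
e^tP(x,t)&=\begin{cases}
1+a(x)b(t),&(x,t)\in R_1,\\[2pt]
\displaystyle 1+\frac{a(x)}{e^x-1}+\int_{f_u^{-1}(x)}^tq(x,s)\,ds,&(x,t)\in R_2,
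\end{cases}\label{P}
\end{align}
where $q(x,s)=\bigl(\sqrt{1+b(s)}-ve^{-x/2}\sqrt{b(s)}\bigr)^2$.
\end{theorem}

For $u>0$, substituting $b(s)=(e^{us}-1)/u$ and $f_u^{-1}(x)=f_u(x/u)/u$ puts (\ref{P}) in its original form. For $u=0$ we have $b(s)=s$ and $f_0^{-1}(x)=1/(e^x-1)$. These are the locally uniform limits of the preceding expressions, so (\ref{P}) at $u=0$ is also the limit of (\ref{P}) as $u\to0$.

\bigskip

\noindent\textit{Proof.} Write $f=f_u$. The case $t=0$ is trivial. Let $V_0(x,t)=e^{ut}$ and $V_{n+1}=\mathcal{T}V_n$. One may think of $V_n$ as the value for a bomber that fires only at the first $n$ enemies. Since $|V-V_0|\le e^t$ and $0\le a\le1$, induction in (\ref{T}) gives $|V-V_n|\le e^tt^n/n!$, so $V_n\to V$. We compute $V_2$ and show that on $R_1\cup R_2$ the iteration stops there.

\medskip

\noindent\textit{Two shots.} Clearly $V_1(x,t)=1+a(x)b(t)$, and in particular $V_1(0,t)=e^{ut}$. Completing the square gives
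\begin{equation}\label{square}
a(y)V_1(x-y,t)=q(x,t)-v\Bigl(\sqrt{1+b(t)}\,e^{-y/2}-\sqrt{b(t)}\,e^{(y-x)/2}\Bigr)^2.
\end{equation}
The quantity being squared is strictly decreasing in $y$ and vanishes at $y=(x+f(t))/2$. Hence the unique maximizer of (\ref{square}) on $[0,x]$ is
\begin{equation}\label{k}
k(x,t)=\min\{x,\,(x+f(t))/2\}.
\end{equation}
The maximum is $a(x)e^{ut}$ if $x\le f(t)$, and $q(x,t)$ otherwise. Integrating it over time, and using $b(f^{-1}(x))=1/(e^x-1)$, we find that $V_2(x,t)$ is the first expression in (\ref{P}) if $x\le f(t)$, and the second if $x>f(t)$. In particular, $V_2=V_1$ on $R_1$.

\medskip

\noindent\textit{The exchange.} Fix $t>0$, put $m=f(t)$, and let $x\le2m$. We claim that
\begin{equation}\label{claim}
\begin{gathered}
\text{$k(x,t)$ is the unique maximizer of $a(y)V_2(x-y,t)$ on $[0,x]$,}\\
\text{and the maximum equals that of $a(y)V_1(x-y,t)$.}
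\end{gathered}
\end{equation}
The two functions agree at every $y$ with $x-y\le m$, and $k(x,t)$ is such a $y$. It is therefore enough to show that any $y$ leaving a reserve $z=x-y>m$ is strictly worse than $y+\delta=x-m$, where $\delta=z-m>0$.

For $0<s\le t$, let $w=w(s)=k(z,s)$ be the next shot. Both $z$ and $f(s)$ are at least $m$, so $w\ge m\ge y+\delta$. Hence
\begin{equation}\label{swap}
a(y+\delta)a(w-\delta)-a(y)a(w)=v(1-e^{-\delta})(e^{-y}-e^{\delta-w})
\end{equation}
is nonnegative. Since also $a(y)<a(y+\delta)$,
\begin{align}
a(y)V_2(z,t)&=a(y)\Bigl[1+\int_0^ta(w)V_1(z-w,s)\,ds\Bigr]\nonumber\\
&<a(y+\delta)\Bigl[1+\int_0^ta(w-\delta)V_1(z-w,s)\,ds\Bigr]\label{strict}\\
&\le a(y+\delta)V_2(z-\delta,t).\label{feasible}
\end{align}
The last step holds because $w-\delta\in[0,z-\delta]$ is an admissible choice in the maximum defining $V_2(z-\delta,t)$. This proves (\ref{claim}).

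\medskip

\noindent\textit{Conclusion.} If $(x,t)\in R_1\cup R_2$, then the whole rectangle $[0,x]\times[0,t]$ lies in $R_1\cup R_2$. Integrating the equal maxima in (\ref{claim}) thus gives $V_3=V_2$ on $R_1\cup R_2$. Since $\mathcal{T}U(x,t)$ depends only on the values of $U$ on that rectangle, all later iterates equal $V_2$ on $R_1\cup R_2$, and so does their limit $V$. This is (\ref{P}), and (\ref{claim}) now gives (\ref{K}) and uniqueness.\qed

\bigskip

The spend-it-all conjecture follows. The ``only if'' part is essentially the argument of \citet[Theorem~2.1]{BGS10}.

\begin{corollary}\label{cor}
For $0\le u<1$, we have $K(x,t)=x$ if and only if $x\le f_u(t)$.
\end{corollary}

\noindent\textit{Proof.} If $x\le f(t)$, use (\ref{K}). If $x>f(t)$, then for $y\le x$ close to $x$ we have $(x-y,t)\in R_1$ and $y>(x+f(t))/2$. For these $y$, the function $a(y)V(x-y,t)$ equals (\ref{square}) and is strictly decreasing, so $y=x$ is not optimal.\qed

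\bigskip

In (\ref{strict}) we used only the sign of $a(y+\delta)-a(y)$. Using its size gives the exact range of validity of (\ref{P}). The resulting constant 3 agrees with the small-$t$ asymptotics of \citet[Theorem~3.1]{BGS10}.

\begin{proposition}\label{prop}
For $0\le u<1$, Theorem~\ref{thm} remains true with $R_2$ replaced by $\{(x,t):f_u(t)<x\le3f_u(t)\}$. If $x>3f_u(t)$, then $e^tP(x,t)$ is strictly larger than the second expression in (\ref{P}).
\end{proposition}

\noindent\textit{Proof.} Keep the notation above, now with $x\le3m$. We still have $x-k(x,t)\le m$. Also $w\ge(z+m)/2\ge\delta$, so (\ref{feasible}) still holds. Only (\ref{strict}) needs a new argument. By the identity (\ref{swap}), its right side minus its left side is
\begin{equation}\label{gain}
ve^{-y}(1-e^{-\delta})\Bigl[1-\int_0^t(e^{y+\delta-w}-1)V_1(z-w,s)\,ds\Bigr].
\end{equation}
Put $B=b(t)$ and $\theta=1-e^{w-z}\ge0$. From $y+\delta\le2m$ and $2w\ge z+m$ we get $y+\delta-w\le m+w-z$. This inequality is strict for all small $s$, since then $w=z>m$. As $e^m=1+1/B$, it follows that
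\[
e^{y+\delta-w}-1\le(1+1/B)(1-\theta)-1\le\frac{1-B\theta}{B}\le\frac{1}{B(1+B\theta)}.
\]
Moreover,
\[
0<V_1(z-w,s)=e^{us}+vb(s)\theta\le e^{us}(1+B\theta).
\]
The integrand in (\ref{gain}) is therefore at most $e^{us}/B$, and strictly less for small $s$. So the integral is less than 1, which proves (\ref{strict}) and the first assertion.

For the second, $V_1\ge V_0$ and $\mathcal{T}$ preserves order, so the $V_n$ increase to $V$. Outside $R_1$ we have $V_2>V_1$, because there the maximum of (\ref{square}) exceeds its value $a(x)e^{ut}$ at $y=x$. If $x>3f(t)$, then $x-k(x,s)>f(s)$ for all $s$ near $t$. For these $s$, the choice $y=k(x,s)$ shows that the integrand defining $V_3(x,t)$ strictly exceeds the one defining $V_2(x,t)$. Hence $V(x,t)\ge V_3(x,t)>V_2(x,t)$.\qed

\end{document}
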